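\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Change-point detection in a linear model with sparse changes and short regimes by a multiscale fused quantile method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple change-points are studied in a linear quantile model with $n$ observations and $p$ regressors. Up to $s_0\le p$ coefficients are nonzero, but each change alters at most $s$ of them. The regressors are i.i.d., sub-Gaussian and well conditioned, the jumps are bounded, and the errors have a regular density but need no moments. A sequence of fused quantile linear programs, tuned with bounds on the sparsity and the spacing, is shown to count the change-points, locate them at the optimal rate and estimate every jump vector. With $L=\log(np)$, it needs $n\gtrsim\min(s_0L,p)$, regimes of length $\Delta\gtrsim sL\log(es_0/s)$, and squared jump sizes $\gtrsim sL/\Delta$. In particular, a dense model with $p$ a small multiple of $n$ may contain of order $n/\log^2n$ changes of fixed size and bounded sparsity. For Gaussian data with $2\le s\le p^{1/20}$ and $\log n=O(\log p)$, a lower bound shows that this order of $\Delta$ is necessary for identifying the changed coefficients at that signal level.
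\end{abstract}

\section{Introduction}
This paper asks how often the coefficients of a linear model may change if we still want to tell when each change occurred and which coefficients it affected. The number of changes is unknown and the errors may be heavy-tailed.

Fused penalties were applied to changes in a mean in \cite{HL} and to least squares regression in \cite{QS}. Ciuperca and Maciak \cite{CM} combined a group fused penalty with the quantile loss, for a fixed number $p$ of regressors and a bounded number of changes. In their closing example each change affects a single coefficient. They observe that their estimator cannot name this coefficient, and suggest a sparse group penalty. The example raises a further question. If a change brings only a few new parameters, must a regime still be long enough to fit all the others?

In high dimension, the usual approach fits a sparse regression within each regime; see \cite{LB,RWWWY,XWZY}, and \cite{LLSS} for one change in a quantile model. With $s_0$ nonzero coefficients, it requires regimes of length at least of order $s_0\log p$. Two methods are designed for dense coefficients. Gao and Wang \cite{GW} project out the design, which needs stretches of more than $p$ observations. Cho, Kley and Li \cite{CKL} scan covariances. Their signal condition is proportional to the variance of the response, which is of order $p$ when all coefficients are of order one. Robust high-dimensional procedures are studied in \cite{AV,TR}, and sequences with sparse increments appear in compressed sensing in \cite{BBPB}. We know of no guarantee for arbitrary dense coefficients and regimes much shorter than $p$.

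We show that the $s_0$ coefficients need to be paid for only once, by the whole sample. If each change alters at most $s$ coefficients, regimes of length of order
\begin{equation}\label{main}
s\,\log(es_0/s)\,\log(np)
\end{equation}
are enough. Each jump is then estimated at the rate which the LASSO would attain if the date and the preceding coefficient vector were known. For dense coefficients, bounded $s$ and $n$ polynomial in $p$, the required length falls from $p$ to $\log^2p$.

The middle factor in \eqref{main} is intrinsic. About $sm/\Delta$ coefficients may change between $m$ and $2m$ steps from a given date, where $\Delta$ is the regime length. Each of them is known only up to $\sqrt{(\log p)/m}$. Every doubling of $m$ therefore adds about $(s\log p)/\Delta$ to the effective noise variance, and there are about $\log(s_0/s)$ doublings. We turn this into a lower bound. To match it, an estimator must lose neither a constant factor nor a logarithm at each doubling. We achieve this with a fused penalty acting at all dyadic lags, applied on disjoint windows which shrink towards the date of interest.

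Section \ref{s2} gives the model and the assumptions. Section \ref{s3} shows that the usual fused penalties cannot resolve short regimes. The method and its properties are in Section \ref{s4}, and the lower bounds in Section \ref{s5}. The proofs are collected in the appendix.

\section{Model and assumptions}\label{s2}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|\cdot\|_0$ for the number of nonzero entries. The letters $c,C$ denote positive constants which depend only on the constant $M$ below and may change from line to line. For $\tau\in(0,1)$, the check function is $\rho_\tau(y)=y(\tau-\one_{\{y<0\}})$.

We observe
\begin{equation}\label{model}
Y_i=x_i^\top\beta_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with deterministic $\beta_i\in\R^p$. The change-points $t_1<\dots<t_K$ are the indices $i$ with $\beta_i\ne\beta_{i-1}$. We allow $K=0$ and put $t_0=1$, $t_{K+1}=n+1$. The jumps, their sizes and the regime parameters are
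\[
\theta_k=\beta_{t_k}-\beta_{t_k-1},\qquad \kappa_k=\|\theta_k\|,\qquad \phi_k=\beta_{t_{k-1}}.
\]
For integers $\Delta\ge1$ and $1\le s\le s_0\le p$, let
\[
L=\log(np),\qquad r=1+\log(s_0/s),\qquad d=\min(s_0L,p).
\]

\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] The pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$. For every unit vector $v$, $\E\exp\{(x^\top v)^2/M^2\}\le2$ and $\E(x^\top v)^2\ge M^{-2}$.
\item[\textbf{(A2)}] We have $\PP[\varepsilon\le0\mid x]=\tau$. Given $x$, the error has a density which is at most $M$ on $\R$ and at least $1/M$ on $[-1,1]$.
\item[\textbf{(A3)}] For all $i$ and $k$, $\|\beta_i\|_0\le s_0$, $\|\theta_k\|_0\le s$ and $\kappa_k\le M$. Moreover, $t_{k+1}-t_k\ge\Delta$ for $0\le k\le K$.
\item[\textbf{(A4)}] $n\ge C_0d$ and $\Delta\ge C_0\,s\,rL$.
\item[\textbf{(A5)}] $\kappa_k^2\Delta\ge C_0\,sL$ for all $k$.
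\end{itemize}
Here $C_0$ is a large constant depending only on $M$. Assumption (A1) allows an intercept and correlated regressors with unknown covariance. Unlike \cite{CM}, it requires a random design. Assumption (A2) allows Cauchy, skewed and heteroscedastic errors. In (A3) the jumps are bounded, as in \cite{CM}, but the coefficients are not, and $s_0=p$ is allowed. A coefficient may change any number of times. All results are nonasymptotic.

\section{Resolution of the quantile fused method}\label{s3}
Consider a minimizer $(\check\beta_i)$ of
\begin{equation}\label{old}
\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top b_i)+\sum_{i=2}^n\big(\lambda_1\|b_i-b_{i-1}\|_1+\lambda_2\|b_i-b_{i-1}\|\big),
\end{equation}
where $\lambda_1,\lambda_2\ge0$ are not both zero. For $\lambda_1=0$ this is the unweighted estimator of \cite{CM}, and in general it is the sparse group version suggested there. We say that a nonzero jump $\check\beta_t-\check\beta_{t-1}$ is \emph{led by} coordinate $j$ if its $j$-th entry is, in absolute value, at least half of its Euclidean norm.

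\begin{proposition}\label{P}
Let the $x_i$ be i.i.d.\ $N(0,I_p)$. Fix a coordinate $j$ and a set $W$ of at most $p/4$ consecutive indices. With probability at least $1-2\exp(-p/32)$, the following holds for all responses, all $\lambda_1,\lambda_2$ and all minimizers of \eqref{old}. Along the jumps in $W$ which are led by $j$, the $j$-th entry changes sign at most $8\sqrt p$ times, and at most $8$ times if $\lambda_1=0$.
\end{proposition}

Suppose that one coefficient moves up and down every $\Delta$ observations. Reproducing these moves by jumps which it leads requires $\Delta\gtrsim p$ with the group penalty, and $\Delta\gtrsim\sqrt p$ with the sparse group penalty. This is so even without noise.

\section{Multiscale fused quantile method}\label{s4}
The method uses the parameters
\[
\lambda=A_1\sqrt L,\qquad \ell=\lceil A_2\,sL\rceil,\qquad T=A_3\sqrt{sL/\Delta},
\]
where $A_1,A_2,A_3$ depend only on $M$ and are fixed in the appendix. Let $h$ be the largest of the numbers $\ell,2\ell,4\ell,\dots$ not exceeding $\Delta/20$, so that $h>\Delta/40$. Ties between minimizers may be broken by any measurable rule.

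We first define one update. Let $W$ be an interval of $m$ indices, with $m/\ell$ a power of two, divided into cells of length $\ell$. For a sequence $v=(v_i)_{i\in W}$ in $\R^p$ which is constant on the cells, with average $\bar v$, put
\begin{equation}\label{pen}
\Omega(v)=\sqrt m\,\|\bar v\|_1+\sum_{g\in\{\ell,2\ell,4\ell,\dots,m/2\}}\frac1{\sqrt g}\sum_{i,\,i+g\in W}\|v_{i+g}-v_i\|_1 .
\end{equation}
The second term is a discrete total variation of order one half. Given a pilot vector $b$, we compute over such sequences
\begin{equation}\label{upd}
\hat v\in\argmin_v\ \sum_{i\in W}\rho_\tau\big(Y_i-x_i^\top(b+v_i)\big)+\lambda\Omega(v),
\qquad U_W(b)=b+\frac1m\sum_{i\in W}\hat v_i .
\end{equation}
A penalized correction of a pilot is familiar from transfer learning \cite{Ba}.

Let $J$ be the largest integer with $2^Jh\le\min(n/8,\,hs_0/s)$. For a date $t\ge n/4$, consider the adjacent windows
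\[
W_j=\big(t-(2^{j+1}-1)h,\ t-(2^j-1)h\big],\qquad j=0,\dots,J,
\]
and define
\[
\hat b_t=U_{W_0}\circ U_{W_1}\circ\dots\circ U_{W_J}(0).
\]
If $p<s_0L$, the first term of \eqref{pen} is omitted on the window $W_J$. Earlier dates are treated by reversing time.

\begin{theorem}\label{T1}
Under Assumptions (A1)--(A4), with probability at least $1-(np)^{-3}$,
\begin{equation}\label{track}
\|\hat b_t-\beta_t\|^2\le C\Big(\frac dn+\frac{s\,rL}{\Delta}\Big)
\end{equation}
for all $t\ge n/4$ such that $\beta_i$ is constant on $(t-h,t]$.
\end{theorem}

The error in \eqref{track} can be much larger than the jumps allowed by (A5). The next step cancels it by subtracting a score from the loss, a device taken from distributed estimation \cite{JLY}.

Let $G$ be an interval of at most $3h$ indices with at least $2h$ observations on each side, and suppose first that $\min G>n/2$. Let $B_-$ and $B_+$ be the $h$ indices just before and just after $G$. Put $b=\hat b_{\min B_--1}$ and
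\begin{align}
\hat\psi&=\frac1h\sum_{i\in B_-}x_i\big(\one_{\{Y_i\le x_i^\top b\}}-\tau\big),\nonumber\\
\hat\theta(G)&\in\argmin_{v\in\R^p}\ \sum_{i\in B_+}\rho_\tau\big(Y_i-x_i^\top(b+v)\big)-h\hat\psi^\top v+\lambda\sqrt h\,\|v\|_1,\label{con}
\end{align}
with $\hat\theta(G)=0$ if there is no minimizer. For $i\in G$ let
\[
\xi_i=\rho_\tau\big(Y_i-x_i^\top(b+\hat\theta(G))\big)-\rho_\tau(Y_i-x_i^\top b)-\hat\psi^\top\hat\theta(G),
\]
and let $\hat t(G)$ minimize $\sum_{i\in G,\,i\ge t}\xi_i$ over $\min G\le t\le\max G+1$. If $\min G\le n/2$, we apply these formulas to the reversed sample, change the sign of the jump and map the cut back.

Finally, we scan the intervals $G_a=(ah,(a+1)h]$ which have $2h$ observations on each side. The integer $a$ is flagged if $\|\hat\theta(G_a)\|>T$. Successive flagged integers which differ by at most $4$ are put in one group. Let $\hat K$ be the number of groups and $\hat a_k$ the first element of the $k$-th group. With $G'_a=(ah,(a+3)h]$, we set
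\[
\hat t_k=\hat t(G'_{\hat a_k}),\qquad \hat\theta_k=\hat\theta(G'_{\hat a_k}),\qquad \hat S_k=\{j:|\hat\theta_{kj}|>T\}.
\]
The estimator $\hat\phi_k$ is $\hat b_t$ at the rounded midpoint $t$ of the $k$-th estimated regime, computed in reversed time if $t\le n/2$.

\begin{theorem}\label{T2}
Under Assumptions (A1)--(A5), there is an event $\mathcal E$ of probability at least $1-(np)^{-2}$ on which $\hat K=K$ and, for every $k$:
\begin{itemize}
\item[(i)] $\|\hat\theta_k-\theta_k\|\le T<\kappa_k/2$, and hence $\{j:|\theta_{kj}|>2T\}\subset\hat S_k\subset\supp\theta_k$;
\item[(ii)] $\|\hat\phi_k-\phi_k\|^2\le C(d/n+srL/\Delta)$.
\end{itemize}
Moreover, for every $k\le K$ and $y>0$,
\begin{equation}\label{loc}
\PP\big[\mathcal E\cap\{\kappa_k^2|\hat t_k-t_k|\ge y\}\big]\le6\exp(-cy).
\end{equation}
\end{theorem}

The localization rate $\kappa_k^{-2}$ does not involve $p$, $s_0$ or $s$. It is already the best possible for a change in a univariate mean \cite{VFLR}.

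\begin{remark}
Let $p\le n/C_0$ and let the coefficients be arbitrary. Suppose that each change alters one coefficient by an amount of order one, as in the example of \cite{CM}. Then Theorem \ref{T2} allows of order $n/\log^2n$ changes, and names the altered coefficient at every one of them.
\end{remark}

\begin{remark}
The method solves $O(rn/\Delta)$ linear programs of polynomial size. It uses the bounds $M$, $s$, $s_0$ and $\Delta$, where $s_0=p$ is always a valid bound. Adaptation to these quantities is not studied here, and the constants have not been optimized.
\end{remark}

\section{Lower bounds}\label{s5}
In this section $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent and $\tau=1/2$. Assumptions (A1) and (A2) then hold with $M=5$.

\begin{theorem}\label{T3}
Let $p$ exceed an absolute constant, $2\le s\le p^{1/20}$ and $n\ge3\Delta(s_0/s)^{1/20}$. There are change-point dates, which may be revealed to the statistician, and an index $k$ with the following properties.
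\begin{itemize}
\item[(i)] Suppose that $0<\kappa\le1$ and
\begin{equation}\label{low}
\kappa^2\Delta\le\frac{s\log p}{20}\Big(\frac{s_0}{s}\Big)^{s\log p/(400\Delta)}.
\end{equation}
For every data-dependent set $\hat S$ of at most $s$ coordinates, there is a sequence $(\beta_i)$ satisfying (A3), with these change-points and all jumps of size at least $\kappa$, for which
\[
\PP[\hat S\cap\supp\theta_k=\emptyset]\ge1-2p^{-1/10}.
\]
\item[(ii)] Suppose that $\Delta\ge s\log p$. For every estimator $\hat\phi$, there is a sequence satisfying (A3), with these change-points, for which
\[
\PP\big[\|\hat\phi-\phi_{k+1}\|^2\ge c\,s\,r(\log p)/\Delta\big]\ge1-p^{-1/10}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Assume also that $\log n=O(\log p)$. By (ii), the second term of \eqref{track} has the optimal order.

To compare (i) with Theorem \ref{T2}, note that $\|\hat\theta-\theta_k\|<\kappa_k/2$ forces the $s$ largest entries of $\hat\theta$ to meet $\supp\theta_k$. Otherwise, with $y$ the norm of $\hat\theta$ on this support, the squared error would be at least $(\kappa_k-y)^2+y^2\ge\kappa_k^2/2$. Hence the order in (A5) is necessary for Theorem \ref{T2}(i). Moreover, for any fixed $C_0$ and $\kappa^2=C_0sL/\Delta\le1$, condition \eqref{low} holds once $\Delta$ is below a small multiple of $s\log(s_0/s)\log p$. So the spacing in (A4) is also necessary, up to a constant.

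For jumps of fixed size $\kappa=1$, with $s=2$ and $s_0=p$, the theorem excludes $\Delta\le c\log^2p/\log\log p$. These lower bounds concern the coefficients; we make no such claim for the counting problem alone.
\end{remark}

\begin{remark}
The sample size $n\ge C_0p$ is optimal in the dense case, even for detection. Let $n\le s_0$, and give the first $s_0$ entries of $\beta_1$ independent $N(0,\sigma^2)$ priors, the others being zero. Given the design, the responses are Gaussian with covariance $I+\sigma^2XX^\top$, where $X$ is the matrix of the first $s_0$ regressors and $XX^\top$ is almost surely invertible. A fixed change in one of these coefficients only shifts the mean. Its effect in total variation tends to zero as $\sigma\to\infty$.
\end{remark}

\appendix
\section{Proofs}
\subsection{Auxiliary lemmas and their proofs}
Put $H(y)=\min(y^2,y)$. Considering $y\le1$ and $y>1$ separately gives
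\begin{equation}\label{young}
\gamma y\le\alpha H(y)+\gamma^2/\alpha\qquad\text{for }y\ge0,\ 0\le\gamma\le\alpha,\ \alpha>0 .
\end{equation}
Define
\[
R(u)=\E[\rho_\tau(\varepsilon-x^\top u)-\rho_\tau(\varepsilon)],\qquad \cD(e,w)=R(e+w)-R(e)-\nabla R(e)^\top w .
\]

\begin{lemma}\label{L1}
The functions $R$ and $\nabla R$ are $C$-Lipschitz, and $\nabla R(0)=0$. There are $\eta,c_1\in(0,1]$, depending only on $M$, such that for $\|e\|\le\eta$ and all $w$,
\begin{align}
\cD(e,w)&\ge c_1H(\|w\|),\label{c1}\\
R(e+w)+R(e)-2R(e+w/2)&\ge c_1\min(\|w\|^2,1).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla R(u)=\E[x(\one_{\{\varepsilon\le x^\top u\}}-\tau)]$, which gives the first claims. Let $v$ be a unit vector and $\varphi(y)=R(e+yv)$. Then $\varphi'$ is Lipschitz. With $u=e+yv$ and $f$ the conditional density, for almost all $y$,
\[
\varphi''(y)=\E[(x^\top v)^2f(x^\top u\mid x)]\ge M^{-1}\big(M^{-2}-\E[(x^\top v)^2(x^\top u)^2]\big).
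\]
If $\eta$ is small, this is at least $c$ on $[0,\eta]$. Also $\varphi''\ge0$ everywhere. For $w=y_0v$, the left sides of \eqref{c1} and \eqref{c2} are $\int_0^{y_0}(y_0-y)\varphi''(y)\,dy$ and $\int_0^{y_0}\min(y,y_0-y)\varphi''(y)\,dy$. It suffices to restrict both integrals to $y\le\min(y_0/2,\eta)$.
\end{proof}

Let an interval $W$ of $m$ indices be divided into equal cells whose number is a power of two. The cell-constant real functions on $W$ have the orthonormal Haar basis formed by $\chi_0=m^{-1/2}$ and $\chi_I=|I|^{-1/2}(\one_{I^+}-\one_{I^-})$. Here $I$ runs over the dyadic unions of at least two cells, and $I^-,I^+$ are the halves of $I$. For a cell-constant sequence $w$ in $\R^p$ and weights $\omega_{\chi j}\ge0$, put
\begin{gather*}
\|w\|_\omega=\sum_{\chi,j}\omega_{\chi j}\Big|\sum_i\chi(i)w_{ij}\Big|,\qquad \cH(w)=\sum_{i\in W}H(\|w_i\|),\\
\nu_\chi=\sum_j\exp(-\omega_{\chi j}^2),\qquad V=L+\sum_\chi\nu_\chi,\qquad \Gamma=\max_i\sum_\chi|\chi(i)|\sqrt{L+\nu_\chi}.
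\end{gather*}
The next lemma uses contraction, as is usual in penalized quantile regression \cite{BC}.

\begin{lemma}\label{L2}
There is $C_1\ge1$, depending only on $M$, with the following properties.

(i) Let the weights and the vectors $u_i$ be deterministic, let $\Gamma\le\alpha\le1$, and put $\Psi(w)=\|w\|_\omega+\alpha\cH(w)$ and
\[
Z(w)=\sum_{i\in W}\big[\rho_\tau(\varepsilon_i-x_i^\top(u_i+w_i))-\rho_\tau(\varepsilon_i-x_i^\top u_i)-R(u_i+w_i)+R(u_i)\big].
\]
With probability at least $1-(np)^{-5}$, we have $|Z(w)|\le C_1(\Psi(w)+V/\alpha)$ for all cell-constant $w$ with $\Psi(w)\le n^2$.

(ii) For fixed $e$, with probability at least $1-(np)^{-5}$,
\[
\Big\|\frac1m\sum_{i\in W}x_i(\one_{\{\varepsilon_i\le x_i^\top e\}}-\tau)-\nabla R(e)\Big\|_\infty\le C_1\sqrt{L/m}.
\]
\end{lemma}

\begin{proof}
Part (ii) follows from Hoeffding's inequality for sub-Gaussian variables and a union bound.

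For (i), write $|X|_L=(\E|X|^L)^{1/L}$ and let $\sigma_i$ be independent random signs. By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, applied with the convex function $y\mapsto y^L$,
\begin{equation}\label{contr}
\Big|\sup_{\Psi(w)\le y}|Z(w)|\Big|_L\le4\,\Big|\sup_{\Psi(w)\le y}\big|\textstyle\sum_i\sigma_ix_i^\top w_i\big|\Big|_L .
\end{equation}
Let $\zeta_{\chi j}=\sum_i\sigma_i\chi(i)x_{ij}$. By orthonormality and (A1), $\E\exp\langle a,\zeta\rangle\le\exp(C\|a\|^2)$ for every array $a$. Integrating over a Gaussian $a$ shows that, for a small $c_*>0$ and every index set $B$, $\E\exp(c_*\|\zeta_B\|^2)\le2^{|B|}$.

Split $\zeta=\zeta'+\zeta''$, where $\zeta'_{\chi j}$ is $\zeta_{\chi j}$ clipped at $\pm\omega_{\chi j}/\sqrt{c_*}$. Then $c_*\|\zeta''_B\|^2\le\max_{B'\subset B}\sum_{B'}(c_*\zeta_{\chi j}^2-\omega_{\chi j}^2)$. Bounding the maximum of the exponentials by their sum gives
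\[
\E\exp(c_*\|\zeta''_B\|^2)\le\prod_B\big(1+2\exp(-\omega_{\chi j}^2)\big)\le\exp\Big(2\sum_B\exp(-\omega_{\chi j}^2)\Big).
\]
Hence $\big|\|\zeta''\|\big|_L\le C\sqrt V$ and $\big|\|\zeta''_\chi\|\big|_L\le C\sqrt{L+\nu_\chi}$. The vectors $\Xi_i=\sum_\chi\chi(i)\zeta''_\chi$ therefore satisfy $\big|\max_i\|\Xi_i\|\big|_L\le Cm^{1/L}\Gamma\le C\Gamma$. They also satisfy $\sum_i\|\Xi_i\|^2=\|\zeta''\|^2$. Separating the indices with $\|w_i\|\le1$ from the others, we get
\[
\Big|\sum_i\sigma_ix_i^\top w_i\Big|\le C\|w\|_\omega+\|\zeta''\|\sqrt{\cH(w)}+\max_i\|\Xi_i\|\,\cH(w).
\]
Thus \eqref{contr} is at most $C(y+\sqrt{Vy/\alpha}+\Gamma y/\alpha)\le C(y+V/\alpha)$. By Markov's inequality, the supremum exceeds $\exp(7)$ times this bound with probability at most $(np)^{-7}$. A union bound over $y=1,2,4,\dots$, up to $2n^2$, completes the proof.
\end{proof}

From now on we fix
\[
A_1=4C_1,\qquad \alpha=c_1/(20C_1).
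\]
The next two lemmas concern one update \eqref{upd}, on a window $W$ with first index $i_0$ and length $\Delta/40\le m\le\Delta s_0/s$. Let $\beta_i^\circ$ be the value of $\beta$ at the first index of the cell containing $i$. Given $z\in\R^p$, put
\[
v_i^*=\beta_i^\circ-\beta_{i_0}-z,\qquad \delta^2=\frac qm+\frac{sL}{\Delta},
\]
where $q=L\|z\|_0$ if $\Omega$ contains its first term and $q=p$ if it does not. The number $k_W$ of change-points in $W$ is at most $1+m/\Delta\le41m/\Delta$, so that $sLk_W\le Cm\delta^2$. Also $L\le Cm\delta^2$.

Lemma \ref{L3} shows that a scalar jump costs $L$ in total, rather than $L$ at each lag. It uses interpolated signs, as in \cite{DHL}, and the fact that the noise near a true jump needs no union bound, as in \cite{GLCS}.

\begin{lemma}\label{L3}
There are weights $\omega_{\chi j}$ and numbers $\gamma_i\ge0$ such that, for all cell-constant $w$,
\begin{equation}\label{geo}
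\sqrt L\,\big[\Omega(v^*+w)-\Omega(v^*)\big]\ge\|w\|_\omega-\sum_i\gamma_i\|w_i\| .
\end{equation}
With an absolute constant $C$, they satisfy
\begin{equation}\label{geo2}
V+\sum_i\gamma_i^2\le Cm\delta^2,\qquad \Gamma^2+\max_i\gamma_i^2\le C\Big(\frac qm+\frac{sL}{\ell}+\frac{s\,rL}{\Delta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal J_j$ be the set of half-integers at which the $j$-th coordinate of $v^*$ jumps. The union $\mathcal J$ of these sets has at most $k_W$ points, which are at least $\Delta/2$ apart. Each point belongs to at most $s$ of the sets $\mathcal J_j$. We identify an interval of indices with its convex hull. For $|I|=2g$, define
\[
\omega_{\chi_Ij}=\min\big\{\sqrt L,\ \lceil\dist(I,\mathcal J_j)/g\rceil^{1/4}\big\},
\]
which equals $\sqrt L$ if $\mathcal J_j$ is empty.

\emph{The differences.} Fix a coordinate $j$ and a lag $g$. For each integer $i$, consider the edge $E_i=[i,i+g]$ and put
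\[
N_i=\lceil\dist(E_i,\mathcal J_j)/g\rceil,\qquad \varphi_i=\min(1,N_i^{1/4}/\sqrt L).
\]
Write $\partial w_i=w_{i+g,j}-w_{ij}$. The Haar coefficient of $w$ on an interval $I$ of length $2g$ is $(2g)^{-1/2}\sum_{i\in I^-}\partial w_i$. Hence the part of $\|w\|_\omega$ belonging to this coordinate and this lag is at most $\sqrt{L/g}\sum_{E_i\subset W}\varphi_i|\partial w_i|$.

Put $\pi_i^0=0$ if $E_i\not\subset W$. If $E_i\subset W$ meets $\mathcal J_j$, put $\pi_i^0=\operatorname{sign}(\partial v_i^*)$. On the remaining edges, define $\pi^0$ by linear interpolation along each residue class modulo $g$. Let $\pi_i=(1-\varphi_i)\pi_i^0$. For every $E_i\subset W$,
\[
|\partial v_i^*+\partial w_i|-|\partial v_i^*|\ge\varphi_i|\partial w_i|+\pi_i\,\partial w_i .
\]
Indeed, $\varphi_i=0$ if the edge meets $\mathcal J_j$, and $\partial v_i^*=0$ otherwise. Summation by parts gives
\[
\sum_{E_i\subset W}\pi_i\,\partial w_i=\sum_{i\in W}(\pi_{i-g}-\pi_i)w_{ij}.
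\]
This term vanishes if $\mathcal J_j$ is empty. Otherwise let $\varrho_{ij}=\dist(i,\mathcal J_j)$, and let $D_{ij}$ be the length of the constant segment of the $j$-th coordinate of $v^*$ containing $i$. This segment contains at least $\max(1,\lfloor D_{ij}/g\rfloor)$ points of the residue class of $i$, so
\[
|\pi^0_{i-g}-\pi^0_i|\le4\min(1,g/D_{ij}).
\]
The integers $N_{i-g}$ and $N_i$ differ by at most one and are at least $\varrho_{ij}/g-1$. Since $(N+1)^{1/4}-N^{1/4}\le(N+1)^{-3/4}$,
\[
\sqrt L\,|\varphi_{i-g}-\varphi_i|\le\min\{1,(g/\varrho_{ij})^{3/4}\}.
\]
We multiply by $g^{-1/2}$ and sum the geometric series over the lags. The difference terms thus obey \eqref{geo} with remainder $\sum_{i,j}\gamma_{ij}|w_{ij}|$, where $\gamma_{ij}=0$ if $\mathcal J_j$ is empty, and otherwise
\begin{equation}\label{gij}
\gamma_{ij}^2\le C\Big(\frac L{D_{ij}}+\frac1{\max(\varrho_{ij},\ell)}\Big).
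\end{equation}
Now $\sum_iD_{ij}^{-1}=|\mathcal J_j|+1$ and $\sum_i\max(\varrho_{ij},\ell)^{-1}\le C|\mathcal J_j|L$. Hence $\sum_{i,j}\gamma_{ij}^2\le CsLk_W$. Since $D_{ij}\ge\max(\varrho_{ij},\ell)$ and $m\le\Delta s_0/s$, we also have
\[
\sum_j\gamma_{ij}^2\le CsL\sum_{y\in\mathcal J}\frac1{\max(|i-y|,\ell)}\le CsL\Big(\frac1\ell+\frac r\Delta\Big).
\]

\emph{The mean.} If $\Omega$ has no first term, put $\omega_{\chi_0j}=0$ for all $j$; then $\nu_{\chi_0}=p=q$. Otherwise let $S$ be the support of $\bar v^*$, so that $L|S|\le q+sLk_W$. Put $\omega_{\chi_0j}=0$ on $S$ and $\omega_{\chi_0j}=\sqrt L$ outside $S$. Then $\nu_{\chi_0}\le|S|+1$. By the triangle inequality, the first term of $\Omega$ obeys \eqref{geo} with remainder
\[
2\sqrt{Lm}\,\|\bar w_S\|_1\cdot\tfrac12\le\sqrt{L|S|/m}\,\sum_i\|w_i\|\le C\delta\sum_i\|w_i\| .
\]
This proves \eqref{geo} with $\gamma_i=(\sum_j\gamma_{ij}^2)^{1/2}+C\delta$, and the bounds on $\gamma_i$ in \eqref{geo2}.

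\emph{The weights.} For $|I|=2g$,
\[
\nu_{\chi_I}\le\frac1n+s\sum_{y\in\mathcal J}\exp\big(-\sqrt{\dist(I,y)/g}\big)\le\frac1n+Cs\Big(1+\frac g\Delta\Big).
\]
Summed over all $I$ of a given length, the second term of the middle expression is at most $Csk_W$. There are at most $2L$ lengths, so $V\le Cm\delta^2$. At most $2r$ lags exceed $\Delta$, so
\[
\Gamma\le C\big(\delta+\sqrt{sL/\ell}+r\sqrt{s/\Delta}\big).
\]
As $r\le L$, this proves \eqref{geo2}.
\end{proof}

The next bound has leading constant one, like the oracle inequalities of \cite{KLT}. This is what allows the updates to be iterated.

\begin{lemma}\label{L4}
If $A_2$ is large enough, there is $c_2\in(0,\eta]$ with the following property, provided $C_0$ is large enough. Let $b=\beta_{i_0}+z+e$ be deterministic, with $\|e\|\le c_2$ and $\delta\le c_2$. Then, with probability at least $1-(np)^{-5}$,
\[
U_W(b)=\frac1m\sum_{i\in W}\beta_i^\circ+e',\qquad R(e')\le R(e)+C\delta^2 .
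\]
\end{lemma}

\begin{proof}
By \eqref{geo2} and (A4), we can choose $A_2$ large, $c_2$ small and $C_0$ large so that $\Gamma\le\alpha$ and $A_1\gamma_i\le\alpha$ for all $i$. Then \eqref{geo} and \eqref{young} give
\begin{equation}\label{P1}
P(w):=\lambda\big[\Omega(v^*+w)-\Omega(v^*)\big]\ge A_1\|w\|_\omega-\alpha\cH(w)-Cm\delta^2 .
\end{equation}
We work on the event of Lemma \ref{L2}(i) with $u_i=b+v_i^*-\beta_i=e+\beta_i^\circ-\beta_i$. Let $F(w)$ be the objective in \eqref{upd} at $v^*+w$, minus its value at $v^*$. The function $R$ is Lipschitz, and $\sum_i\|\beta_i^\circ-\beta_i\|\le M\ell k_W\le Cm\delta^2$. Hence, whenever $\Psi(w)\le n^2$,
\begin{equation}\label{F1}
\Big|F(w)-P(w)-\sum_i\big[R(e+w_i)-R(e)\big]\Big|\le C_1\Psi(w)+Cm\delta^2 .
\end{equation}
Put $\hat w=\hat v-v^*$, let $\bar w$ be its average, and put $e'=e+\bar w$. The formula for $U_W(b)$ then holds by definition.

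\emph{A rough bound.} By \eqref{c1} and \eqref{young}, for $c_2$ small,
\[
R(e+w_i)-R(e)\ge c_1H(\|w_i\|)-C\|e\|\|w_i\|\ge\tfrac12c_1H(\|w_i\|)-C\|e\|^2 .
\]
With \eqref{P1} and \eqref{F1}, this gives $F(w)\ge\Psi(w)-Cm(\|e\|^2+\delta^2)$ whenever $\Psi(w)\le n^2$. By convexity, $F\le0$ on the segment from $0$ to $\hat w$. If $c_2$ is small, $\Psi$ cannot reach $n^2$ on this segment. Therefore $\Psi(\hat w)\le Cmc_2^2$, and
\[
\|\bar w\|\le\sqrt{\cH(\hat w)/m}+\cH(\hat w)/m\le Cc_2 .
\]
Decreasing $c_2$ again, we have $\|\bar w\|\le1/2$ and $\|e'\|\le\eta$.

\emph{The sharp bound.} We use $F(\hat w)\le F(\hat w/2)$. By convexity, $2[P(\hat w)-P(\hat w/2)]\ge P(\hat w)$. Applying \eqref{F1} twice and then \eqref{P1}, we get
\begin{align}
2\sum_i\big[R(e+\hat w_i)-R(e+\hat w_i/2)\big]&\le4C_1\Psi(\hat w)-P(\hat w)+Cm\delta^2\nonumber\\
&\le\tfrac14c_1\cH(\hat w)+Cm\delta^2 .\label{sharp}
\end{align}
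By \eqref{c2}, the left side is at least
\[
\sum_i\big[R(e+\hat w_i)-R(e)+c_1\min(\|\hat w_i\|^2,1)\big].
\]
Apply \eqref{c1} at $e'$ to the increments $\hat w_i-\bar w$. The linear terms sum to zero, so
\[
\sum_iR(e+\hat w_i)\ge mR(e')+c_1\sum_iH(\|\hat w_i-\bar w\|).
\]
If $\|\hat w_i\|\ge1$, then $H(\|\hat w_i-\bar w\|)\ge\|\hat w_i\|/4$. The left side of \eqref{sharp} is therefore at least $m[R(e')-R(e)]+\frac14c_1\cH(\hat w)$, and the lemma follows.
\end{proof}

Call an interval $G$ \emph{clean} if $\beta_i$ is constant on the $2h$ indices before it and on the $2h$ indices after it. Let $\theta$ be the second value minus the first. Since $7h<\Delta$, this vector is zero or one of the $\theta_k$. By time reversal, it suffices to consider the forward form of \eqref{con}. We write $e$ for the pilot $b$ minus the value of $\beta$ before $G$.

\begin{lemma}\label{L5}
There is $A_3$ with the following property. Suppose that $G$ is clean and $\|e\|\le\eta$. Conditionally on the data used by $b$, with probability at least $1-2(np)^{-5}$,
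\[
\|\hat\theta(G)-\theta\|\le T,\qquad \|\hat\theta(G)-\theta\|_1\le Cs\sqrt{L/h},\qquad \|\hat\psi-\nabla R(e)\|_\infty\le C_1\sqrt{L/h}.
\]
\end{lemma}

\begin{proof}
The last bound is Lemma \ref{L2}(ii) on $B_-$. Apply Lemma \ref{L2}(i) on $B_+$, viewed as a single cell, with $u_i=e$ and all weights equal to $\sqrt L$. Then
\[
\|w\|_\omega=\sqrt{Lh}\,\|w\|_1,\qquad \cH(w)=hH(\|w\|),\qquad V\le2L,
\]
and $\Gamma\le\alpha$ by (A4). At $v=\theta+w$, the residuals in \eqref{con} are $\varepsilon_i-x_i^\top(e+w)$. For $\Psi(w)\le n^2$, the objective there exceeds its value at $\theta$ by at least
\[
h\cD(e,w)-C_1\big(\Psi(w)+2L/\alpha\big)-C_1\|w\|_\omega+A_1\big(\|w\|_\omega-2\sqrt{sLh}\,\|w\|\big).
\]
By (A4), $2A_1\sqrt{sL/h}\le\alpha$. So \eqref{c1} and \eqref{young} bound this expression from below by $\Psi(w)-CsL$, which is positive when $\Psi(w)=n^2$. By convexity, minimizers exist and satisfy $\Psi(w)\le CsL$. This gives the bound in $\ell_1$ norm, and $H(\|w\|)\le CsL/h\le1$. Hence $\|w\|^2\le CsL/\Delta$, which defines $A_3$.
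\end{proof}

\subsection{Proofs of Proposition \ref{P} and of the theorems}

\begin{proof}[Proof of Proposition \ref{P}]
Let $X$ be the $m\times p$ matrix with rows $x_i^\top$, $i\in W$. Its smallest singular value is at least $\sqrt p-\sqrt m-y$, except with probability $\exp(-y^2/2)$ \cite[Theorem II.13]{DS}. Its $j$-th column has norm at most $\sqrt m+y$, except with the same probability. With $y=\sqrt p/4$, the first quantity is at least $\sqrt p/4$ and the second at most $\sqrt p$.

The optimality conditions for \eqref{old} provide numbers $\psi_i$ such that $\pi_t=\sum_{i\ge t}\psi_ix_i$ is a subgradient of $\lambda_1\|\cdot\|_1+\lambda_2\|\cdot\|$ at $\check\beta_t-\check\beta_{t-1}$, with $\pi_1=\pi_{n+1}=0$. Thus $\|\pi_t\|\le\lambda_1\sqrt p+\lambda_2$. Since $X^\top\psi_W$ is a difference of two such vectors, $\|\psi_W\|\le8(\lambda_1\sqrt p+\lambda_2)/\sqrt p$. The total variation of $t\mapsto\pi_{tj}$ on $W$ is therefore at most
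\[
\sum_{i\in W}|\psi_ix_{ij}|\le8(\lambda_1\sqrt p+\lambda_2).
\]
At a jump led by $j$, the number $\pi_{tj}$ has the sign of the $j$-th entry of the jump, and $|\pi_{tj}|\ge\lambda_1+\lambda_2/2$. Each change of sign thus uses at least $2\lambda_1+\lambda_2$ of this variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $t$. Let $b_j$ be the output on $W_j$, and let $e_j$ be $b_j$ minus the average of $\beta^\circ$ over $W_j$. We apply Lemma \ref{L4} for $j=J,\dots,0$, conditionally on the earlier windows.

On $W_J$ take $e=0$ and $z=-\beta_{i_0}$, so that $q\le d$. We have $m>\frac12\min(n/8,hs_0/s)$ and $d\le s_0L$. Hence $\delta^2\le C(d/n+sL/\Delta)$.

On $W_j$ with $j<J$, take $e=e_{j+1}$, and let $z$ be the average of $\beta^\circ$ over $W_{j+1}$ minus $\beta_{i_0}$. Then $\|z\|_0\le s(1+2m/\Delta)$, so $\delta^2\le CsL/\Delta$.

There are $J+1\le2r$ windows. As long as the lemma applies, we thus have
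\[
c_1H(\|e_j\|)\le R(e_j)\le C(d/n+srL/\Delta)\le C/C_0 .
\]
For $C_0$ large this gives $\|e_j\|\le c_2$, so the induction continues. If $\beta$ is constant on $W_0$, then $e_0=\hat b_t-\beta_t$, and \eqref{track} follows. The probability of failure is at most $(np)^{-4}$ for each $t$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For a clean interval $G$, let $\mathcal E_G$ be the event that $\|e\|\le\eta$ and the conclusions of Lemma \ref{L5} hold. It depends only on the observations outside $G$. By the preceding proof, it fails with probability at most $2(np)^{-4}$.

Define $a_k$ by $t_k\in G_{a_k}$. Let $\mathcal E$ be the intersection of the events of Theorem \ref{T1}, in both directions of time, and of the events $\mathcal E_G$ for the following clean intervals:
\begin{itemize}
\item the $G_a$ with $|a-a_k|\ge3$ for all $k$, for which $\theta=0$;
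\item the $G_{a_k}$ and the $G'_a$ with $a_k-2\le a\le a_k$, for which $\theta=\theta_k$.
\end{itemize}
There are at most $2n$ such intervals. So $\mathcal E$ fails with probability at most $6(np)^{-3}\le(np)^{-2}$.

Take $C_0>4A_3^2$, so that $\kappa_k>2T$. On $\mathcal E$, every $a_k$ is flagged, and every flagged integer is within $2$ of some $a_k$. Since $a_{k+1}-a_k\ge19$, we get $\hat K=K$ and $a_k-2\le\hat a_k\le a_k$. This proves (i), and also $|\hat t_k-t_k|\le3h$. The midpoint of each estimated regime is then more than $h$ away from the ends of the true regime. So (ii) follows from Theorem \ref{T1}.

To prove \eqref{loc}, fix one of the three intervals $G=G'_a$ with $a_k-2\le a\le a_k$. Condition on the observations outside $G$, on the event $\mathcal E_G$. Write $\hat\theta=\hat\theta(G)$ and $\iota=(\nabla R(e)-\hat\psi)^\top\hat\theta$. The $\xi_i$ are independent, with
\[
\E\xi_i=\begin{cases}\cD(e,\hat\theta)+\iota,& i<t_k,\\ \cD(e,\hat\theta-\theta_k)-\cD(e,-\theta_k)+\iota,& i\ge t_k.\end{cases}
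\]
By \eqref{c1} and $\kappa_k\le M$, both $\cD(e,\hat\theta)$ and $\cD(e,-\theta_k)$ are at least $c\kappa_k^2$. By Lemmas \ref{L1} and \ref{L5} and Assumption (A5),
\[
\cD(e,\hat\theta-\theta_k)+|\iota|\le CT^2+C\sqrt{L/h}\,\big(\sqrt s\,\kappa_k+s\sqrt{L/h}\big)\le C\kappa_k^2/\sqrt{C_0}.
\]
For $C_0$ large, the means are thus at least $c\kappa_k^2$ before $t_k$, and at most $-c\kappa_k^2$ from $t_k$ on. Also, $\xi_i-\E\xi_i$ is sub-Gaussian with parameter $C\kappa_k$. Hence there is a constant $c'>0$ such that $\E\exp(c'\xi_i)\le\exp(-c\kappa_k^2)$ for $i\ge t_k$, and the same holds for $-\xi_i$ when $i<t_k$.

If $\hat t(G)=t_k+j$ with $j\ge1$, then $\xi_{t_k}+\dots+\xi_{t_k+j-1}\ge0$. By the maximal inequality for nonnegative supermartingales, this occurs for some $j\ge y/\kappa_k^2$ with probability at most $\exp(-cy)$. The other side is symmetric. Summing over the three intervals gives \eqref{loc}.
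\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
A sparse signal which cannot be identified behaves like additional noise; see \cite{RXZ}. We apply this principle repeatedly, on nested intervals.

\emph{Construction.} Put
\[
s'=s-1,\qquad Q=\lfloor(s_0/s)^{1/20}\rfloor,\qquad N=\lceil p^{4/5}\rceil,\qquad \mu=\frac{s'\log N}{4\Delta}\ge\frac{s\log p}{10\Delta}.
\]
Take concentric intervals $I_1\subset\dots\subset I_Q$ with $|I_l|=(2l-1)\Delta$, leaving at least $\Delta$ observations on each side of $I_Q$. The change-points are their ends, and $t_k$ is the first index of $I_1$.

To each level $l$ assign $s'$ groups of $N$ coordinates. All groups are disjoint and avoid coordinate $1$, which is possible because $s'Q\le p^{1/10}$. In each group choose one \emph{hidden} coordinate, uniformly and independently. A hidden coefficient of level $l$ equals $a_l$ on $I_l$ and zero elsewhere. All other coefficients in the groups are zero, as are the unused ones.

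\emph{One hidden coordinate.} Suppose that, after subtracting known terms, the observations on an interval $I$ are $y_i=ax_{ij}+\sigma\varepsilon_i$. Here $j$ is uniform in a group of size $N$, and we assume
\begin{equation}\label{hide}
(1+a^2/\sigma^2)^{|I|}\le\sqrt N .
\end{equation}
Let $\PP_0$ be the law under which these $y_i$ are i.i.d.\ $N(0,\sigma^2+a^2)$ and independent of the design, all else being unchanged. Let $\Lambda_j$ be the likelihood ratio for a given $j$. Under $\PP_0$ and given $y$, the $\Lambda_j$ are independent with mean one. A Gaussian integral gives $\E_0\Lambda_j^2=(1+a^2/\sigma^2)^{|I|}\le\sqrt N$. This has two consequences.
\begin{itemize}
\item[(a)] The mixture over $j$ has $\chi^2$-divergence at most $N^{-1/2}$ from $\PP_0$. Its total variation distance from $\PP_0$ is thus at most $\frac12p^{-1/5}$.
\item[(b)] A data-dependent set of at most $s_1$ coordinates contains $j$ with probability at most
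\[
\frac{s_1}N\,\E_0\max_j\Lambda_j\le\frac{s_1}N\big(N\sqrt N\big)^{1/2}\le s_1p^{-1/5}.
\]
\end{itemize}
Condition \eqref{hide} holds on $I_l$ whenever $s'a^2\le\mu\sigma^2/l$.

\emph{Part (i).} Put $\sigma_{Q+1}^2=1$ and, for $l=Q,\dots,1$,
\[
s'a_l^2=\min(\kappa^2,\ \mu\sigma_{l+1}^2/l),\qquad \sigma_l^2=\sigma_{l+1}^2+s'a_l^2 .
\]
We claim that $\mu\sigma_2^2\ge\kappa^2$. This is clear if $\mu\ge1$, or if the minimum equals $\kappa^2$ for some $l\ge2$. Otherwise
\[
\sigma_2^2=\prod_{l=2}^Q\Big(1+\frac\mu l\Big)\ge\exp\Big(\frac\mu2\big(\log(Q+1)-1\big)\Big)\ge\frac12\Big(\frac{s_0}s\Big)^{\mu/40},
\]
and the claim follows from \eqref{low}. The jumps at the ends of $I_1$ therefore have size $\kappa$. At every other change-point, let coefficient $1$ switch between $0$ and $\kappa$ in a known way. Then all jump sizes lie in $[\kappa,\sqrt2\,\kappa]$, and (A3) holds because $1+s'Q\le s_0$.

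Now replace the hidden terms of levels $Q,\dots,2$ by independent Gaussian noise, one at a time and in this order. At each replacement, reveal the other remaining hidden coordinates. When a term of level $l$ is replaced, the noise variance is constant on $I_l$ and at least $\sigma_{l+1}^2$, so (a) applies. Together, the replacements change the joint law of the data and the hidden coordinates of level $1$ by at most $\frac12p^{-1/10}$ in total variation.

In the resulting model the noise variance on $I_1$ is $\sigma_2^2$. By (b), applied to each hidden coordinate of level $1$ with the others revealed, $\hat S$ meets $\supp\theta_k$ with probability at most $s^2p^{-1/5}\le p^{-1/10}$. In the original model this probability, averaged over the prior, is at most $2p^{-1/10}$. The same bound therefore holds for at least one sequence.

\emph{Part (ii).} Take $s'a_l^2=\mu/l\le1$ and leave coefficient $1$ at zero. In each group, guess the hidden coordinate by the largest entry of $\hat\phi$. By (b), with $\sigma=1$ and the other hidden coordinates revealed, all guesses are wrong with probability at least $1-p^{-1/10}$. A wrong guess at level $l$ contributes at least $a_l^2/2$ to the squared error. On this event,
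\[
\|\hat\phi-\phi_{k+1}\|^2\ge\frac\mu2\sum_{l=1}^Q\frac1l\ge\frac{c\,s\,r\log p}{\Delta}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AV} Arpino, G. and Venkataramanan, R. (2026). Inferring change points in regression via sample weighting. arXiv:2604.11746.
\bibitem{BBPB} Ba, D., Babadi, B., Purdon, P. and Brown, E. (2012). Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. \emph{Advances in Neural Information Processing Systems}, \textbf{25}.
\bibitem{Ba} Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. \emph{Management Science}, \textbf{67}, 2964--2984.
\bibitem{BC} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics}, \textbf{39}, 82--130.
\bibitem{CKL} Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with nonsparse structures. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{87}.
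\bibitem{CM} Ciuperca, G. and Maciak, M. (2019). Change-point detection in a linear model by adaptive fused quantile method. arXiv:1901.09607.
\bibitem{DHL} Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli}, \textbf{23}, 552--581.
\bibitem{DS} Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\bibitem{GW} Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.
\bibitem{GLCS} Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Annals of Statistics}, \textbf{48}, 205--229.
\bibitem{HL} Harchaoui, Z. and L\'evy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. \emph{Journal of the American Statistical Association}, \textbf{105}, 1480--1493.
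\bibitem{JLY} Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{Journal of the American Statistical Association}, \textbf{114}, 668--681.
\bibitem{KLT} Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, \textbf{39}, 2302--2329.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LLSS} Lee, S., Liao, Y., Seo, M.H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. \emph{Journal of the American Statistical Association}, \textbf{113}, 1184--1194.
\bibitem{LB} Leonardi, F. and B\"uhlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.
\bibitem{QS} Qian, J. and Su, L. (2016). Shrinkage estimation of regression models with multiple structural changes. \emph{Econometric Theory}, \textbf{32}, 1376--1433.
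\bibitem{RXZ} Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Proceedings of the Conference on Learning Theory}.
\bibitem{RWWWY} Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. \emph{Proceedings of AISTATS}.
\bibitem{TR} Tail-robust change point detection and estimation in high-dimensional regression (2026). arXiv:2612.22385.
\bibitem{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Annals of Statistics}, \textbf{51}, 1586--1610.
\bibitem{XWZY} Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. \emph{Annals of Statistics}, \textbf{52}, 999--1026.
\end{thebibliography}
\end{document}
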